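# Robust Gene Weighting: Species Tree Reconstruction with an Error Independent of the Number of Species

Claude

*Autonomous unpublished manuscript*

## Abstract

Species trees are inferred from many gene trees, some of which are wrong for reasons that no model describes. We study $m$ species under the multispecies coalescent when a small constant fraction $\varepsilon$ of the gene trees is chosen by an adversary. If all genes count equally, the tree with maximum quartet support can lose about $m/3$ branches. We prove that weighting the genes removes the dependence on $m$. For every species tree, $\mathrm{poly}(1/f)\log m$ unrooted gene tree topologies suffice to recover all but $O(\varepsilon/f^2)$ of the branches of length at least $f$. For fixed $\varepsilon$ this order is optimal. If all branches have length at least $f$, an algorithm whose running time is a fixed polynomial misses only $\mathrm{poly}(1/f)$ of them. For such trees we also allow the reliable genes to be an arbitrarily small fraction $\alpha$ of the data. The data then yield a list of at most $1/\alpha$ trees, one of which is within a number of rearrangements of the species tree that does not depend on $m$.

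## 1 Introduction

Reconstructing a species tree from gene trees is a central task in phylogenomics. The usual model for their disagreement is the multispecies coalescent (MSC). Under this model, ASTRAL [2] recovers a tree with $m$ species and shortest branch $f$ from $O(f^{-2}\log m)$ genes [3]. Real data also contain hidden paralogs, transferred genes and misaligned loci, and a few genes can decide a contested branch [4].

Two lines of work address this problem. The first models the additional discordance. Roch and Snir [5] and Daskalakis and Roch [6] give guarantees under random horizontal transfer, without the coalescent, and [5] also allows transfer highways that affect a sufficiently small fraction of the genes. The second line detects unusual genes by density estimation, multivariate analysis or statistical depth [7, 8, 9]. In the same spirit, Reshef et al. [1], whose SDSR algorithm averages the genes with equal weights, propose to weight each gene by a reliability inferred from correlations in the data. We know of no guarantee on the species tree for any such scheme under adversarial contamination.

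There is an apparent obstacle. A branch of length $f$ shifts quartet frequencies by about $f$. Once the fraction $\varepsilon$ of corrupted genes exceeds $f$, the adversary can reverse the vote on that branch, and the same genes can reverse the votes on all other short branches.

We show that a reversal at many branches can be detected, although a reversal at one branch cannot. Under the MSC, tests on disjoint paths of the species tree are uncorrelated. A minority of genes that shifts many of these tests necessarily correlates them. Our contributions are as follows.

- For every species tree, all but $O(\varepsilon/f^2)$ of the branches of length at least $f$ can be recovered from $O(f^{-8}\log m)$ genes (Theorem 1).
- If all branches have length at least $f$, a polynomial-time algorithm misses $O(\varepsilon^6/f^{10})$ branches (Theorem 2). The exponent of its running time is an absolute constant.
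- If only a fraction $\alpha>0$ of the genes is reliable, a list of at most $1/\alpha$ trees contains one within $O_\alpha(f^{-4})$ rearrangements of such a species tree (Theorem 3).
- For large $m$ and $\varepsilon/f$, every method misses $\Omega(\varepsilon^2/f^2)$ branches in the worst case, and maximum quartet support misses $\Omega(m)$ (Theorem 4).

Error bounds that do not depend on the dimension are the theme of algorithmic robust statistics [10, 11], including work on Bayesian networks of known structure [12]. From that field we take the sum-of-squares method [13, 14], the packing argument for lists [15] and the two-point lower bound [16]. The difficulty here is that the unknown tree decides which tests are uncorrelated. We overcome it with an inequality for the MSC that bounds the correlations of the tests by products of their means, and so makes no reference to the tree (Lemma 2).

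Section 2 introduces the setting. The algorithms are described in Section 3 and their complexity in Section 4. Section 5 gives the guarantees and Section 6 a discussion. The longer proofs are in the appendices.

## 2 Problem Setting

Let $\mathcal T$ be a rooted binary species tree with $m\ge4$ leaves and edge lengths in coalescent units. Under the MSC, one lineage starts at each leaf and moves toward the root. Any two lineages in the same edge, or above the root, merge at rate one. We observe only the unrooted topology $G$ of the resulting gene tree. In particular, the exact similarity matrices assumed in [1] determine $G$.

A *branch* is an internal edge of the unrooted version of $\mathcal T$. A tree *misses* a branch if it does not contain the corresponding split. Between binary trees, the number of missed branches is half the Robinson–Foulds distance.

We use three standard facts [17, 18].

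- The restriction $G|Y$ to a leaf set $Y$ follows the MSC on the restricted species tree.
- Gene tree probabilities are polynomials in the numbers $e^{-\ell_e}$, where $\ell_e$ are the edge lengths.
- If a quartet has a central path of length $\ell$ in $\mathcal T$, each of its two wrong topologies has probability $e^{-\ell}/3$.

**Contamination.** An *$\varepsilon$-contaminated sample* consists of $K$ binary trees $G_1,\dots,G_K$. An unknown set $I$ of $n=\lceil(1-\varepsilon)K\rceil$ of them is drawn independently from the MSC. An adversary who sees $\mathcal T$ and these trees adds the others and chooses the order.

**Gene weights.** Let
$$\mathcal W=\Big\{w\in\mathbb R^K:\ 0\le w_g\le 1/n,\ \sum_g w_g=1\Big\},\qquad E_wh=\sum_g w_g\,h(G_g).$$
The uniform weights on $I$ are denoted $w^*$, and we write $E_*=E_{w^*}$. Expectation under the MSC is $\mathbb E$.

**Path tests.** A *pair* $p=ab$ is an ordered pair of distinct leaves. It defines a directed path in every tree. In a binary tree, two such paths that share a vertex also share an edge.

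The test $R(p,p')$ equals $0$ if the two paths are disjoint in $G$. Otherwise it equals $+1$ or $-1$, according to whether they traverse their common segment in the same or in opposite directions. For four distinct leaves,
$$R(ab,cd)=\mathbf 1[ac|bd]-\mathbf 1[ad|bc].$$
Let $\ell$ be the length of the common segment of $p$ and $p'$ in $\mathcal T$, with $\ell=\infty$ if they share a leaf. By the third fact above,
$$|\mathbb E R(p,p')|=\omega(p,p'):=1-e^{-\ell},\tag{1}$$
and the sign of the mean is the value of the test on $\mathcal T$.

**Parameters.** Except in Theorem 3, we assume $0<f\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. This is the regime in which votes can be reversed. The algorithms are given $f$ and $\varepsilon$. We put $\varphi=f/2$ and $\gamma=f^4$, and note that $1-e^{-f}\ge\varphi$. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $\lesssim$ hides such a constant.

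## 3 The reconstruction algorithms

### 3.1 Admissible trees

For pairs $p_1,\dots,p_N$, write $R_{ij}=R(p_i,p_j)$. A vector $w\in\mathcal W$ is *neutral* on these pairs if
$$|E_wR_{ij}|\le\gamma\quad\text{and}\quad|E_wR_{ij}R_{kl}|\le\gamma$$
whenever $i\ne j$, $k\ne l$ and $\{i,j\}\ne\{k,l\}$.

**Definition 1.** A binary tree $\mathcal T'$ is *admissible* if a single $w\in\mathcal W$ is neutral on every family of pairs whose paths are disjoint in $\mathcal T'$.

Our first estimator returns any admissible tree.

### 3.2 A polynomial-time algorithm

The second estimator weights the genes without a candidate tree. Fix a reference leaf $o$. For four pairs and a symmetric function $u$, put $u_{ij}=u(p_i,p_j)$ and
$$W(u)=u_{12}u_{34}+u_{13}u_{24}+u_{14}u_{23}+\sum_{i=1}^4\prod_{j\ne i}u_{ij}.$$
For triples $t=\{a,b,c\}$ and $t'=\{a',b',c'\}$ that do not contain $o$, put
$$W'(u)=u(ab,co)\,u(a'b',c'o)+C_0\sum_{p\subset t,\ p'\subset t'}u(p,p').$$
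The last sum has nine terms, and $C_0$ is the constant of Lemma 2 below.

**Step 1: Weighting.** The variables are $w$ and the numbers $u(p,p')$, which ignore the order and directions of the two pairs. Let $\mu(p,p')=E_wR(p,p')$. We impose $w\in\mathcal W$ and, for all choices of leaves:

- (A1) $\ \pm\mu(p,p')\le u(p,p')\le1$ and $u(p,p')^2=\mu(p,p')^2$.
- (A2) $\ \pm E_wR_{12}R_{34}\le C_0W(u)+\gamma$.
- (A3) $\ \pm E_wR(ab,co)R(a'b',c'o)\le W'(u)+\gamma$.
- (A4) $\ \mu(ab,co)^2+\mu(ac,bo)^2\ge\varphi^2/2$.

This system is not convex, so we solve its sum-of-squares relaxation. Express each constraint as the nonnegativity of a polynomial, using two polynomials for an equality. Write $F\preceq F'$ if $F'-F$ is a sum of terms of degree at most $d$, each a square times a product of these polynomials. Here $d$ is a sufficiently large absolute constant.

A *pseudo-expectation* is a linear functional $\tilde E$ on polynomials of degree at most $d$ such that $\tilde E1=1$, and $\tilde EF\ge0$ whenever $0\preceq F$. It plays the role of an average over feasible weightings. Step 1 computes one.

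**Step 2: Testing triples.** For distinct $a,b,c\ne o$:

- *accept* $ab|c$ if $\tilde E\mu(ab,co)^2<\varphi^2/4$;
- *certify* $ab|c$ if more than a fraction $1/3+2\varepsilon$ of the $K$ genes display $ab|co$.

By (A4), at most one resolution of each triple is accepted.

**Step 3: Merging.** Maintain a set $X$ of representatives, each carrying a rooted tree. Initially $X$ contains all leaves except $o$, each carrying itself. Call $\{x,y\}\subset X$ a *near-cherry* if there is no $z\in X$ for which $xz|y$ or $yz|x$ is certified. While $|X|>1$, choose $x$ and $y$ as follows.

- (a) If some near-cherry $\{a,b\}$ has $ab|c$ accepted for all other $c\in X$, let $(x,y)$ be $(a,b)$ or $(b,a)$ at random.
- (b) Otherwise, let $U$ be a smallest set of the form $U(a,b)=\{a,b\}\cup\{c\in X: ab|c\text{ is not certified}\}$, with $a,b\in X$ distinct. Choose $x$ uniformly among the members of $U$ that belong to a near-cherry. Let $\{x,y\}$ be such a near-cherry.

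Join the trees of $x$ and $y$ under a new root, let $y$ carry the result, and delete $x$ from $X$. At the end, attach $o$ to the root of the remaining tree. If a required object does not exist, return an arbitrary tree.

## 4 Computational complexity

**The algorithm of Section 3.2.** Step 1 is a semidefinite program of size $(mK)^{O(d)}$. If the constraints have a solution, the ellipsoid method solves the program to accuracy $2^{-b}$ in time polynomial in $m$, $K$ and $b$. The certificates in Appendix B have coefficients of total size polynomial in $m$, $K$ and $1/f$. Thus the rounding error is negligible, and we omit it. Steps 2 and 3 also take polynomial time.

**Finding an admissible tree.** Admissibility of a given tree is a linear program with $O(m^8+K)$ constraints. In general we search over all trees.

If all branches have length at least $f$, we can instead add one leaf at a time. By Theorem 1, an admissible tree on the first $j$ leaves misses $O(\varepsilon/f^2)$ branches of the restricted species tree. Contracting that many edges, resolving them again and inserting leaf $j+1$ gives $m^{O(\varepsilon/f^2)}$ candidates. These include the true tree on $j+1$ leaves, which is admissible. The total time is $K^{O(1)}m^{O(\varepsilon/f^2)}$.

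## 5 Theoretical guarantees under the multispecies coalescent model

The analysis has three parts.

- I. Section 5.1 bounds the correlations between path tests.
- II. Sections 5.2–5.4 derive the three reconstruction guarantees.
- III. Section 5.5 gives lower bounds.

### 5.1 Correlations between path tests

The next two lemmas are proved in Appendix A. They rest on the exchangeability of lineages, which also underlies the invariants of Allman, Degnan and Rhodes [17].

**Lemma 1.** *Let $q$ be a set of four leaves and $Y$ a set of leaves. Suppose that below some vertex of $\mathcal T$ there are at least three leaves of $q\setminus Y$ and no leaf of $Y\setminus q$. Then $G|q$ and $G|Y$ are independent.*

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that, for every species tree, all pairs $p_1,\dots,p_4$ and all triples $t,t'$ not containing $o$,*
$$|\mathbb E R_{12}R_{34}|\le C_0W(\omega),\tag{2}$$
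$$|\mathbb E R(ab,co)R(a'b',c'o)|\le W'(\omega).\tag{3}$$

When $(p_1,p_2,p_3,p_4)$ has the form $(p_i,p_j,p_i,p_k)$ and $0\le u\le1$, the definition of $W$ gives
$$W(u)\le4u_{ij}u_{ik}+3u_{jk}.\tag{4}$$

Let $\mathcal E$ be the event that, for every path test and every product of two path tests, the values of $E_*$ and $\mathbb E$ differ by at most $\gamma/(20C_0)$. By Hoeffding's inequality and a union bound, $\Pr(\mathcal E)\ge1-\delta$ when
$$K\ge Cf^{-8}\log(m/\delta).\tag{5}$$
On $\mathcal E$, equations (1)–(4) have the following consequences.

- The weights $w^*$, with $u=|\mu|$, satisfy (A1)–(A3). Here we use that $W$ is $18$-Lipschitz in the maximum norm, and $W'$ is $(2+9C_0)$-Lipschitz.
- They also satisfy (A4) if all branches have length at least $f$.
- They are neutral on every family of pairs with disjoint paths in $\mathcal T$. Hence $\mathcal T$ is admissible.

### 5.2 Guarantee for admissible trees

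The following lemma, proved in Appendix B, bounds the total overlap that the adversary can hide or create.

**Lemma 3.** *Assume $\mathcal E$. Let $p_1,\dots,p_N$ be pairs with no common leaves, where $N\le f^{-2}$.*

*(i) If some $w\in\mathcal W$ is neutral on them, then $\sum_{i\ne j}(E_*R_{ij})^2\le C_1\varepsilon$.*

*(ii) If their paths are disjoint in $\mathcal T$, then $\sum_{i\ne j}u(p_i,p_j)^2\preceq C_1\varepsilon$.*

Next we show that a tree with many errors must hide a large overlap. The proof uses the path sets of Hendy and Penny [19]. Deen et al. [20] used conflicts with disjoint paths to bound a different distance between trees.

**Lemma 4.** *Let $D$ be a set of branches of $\mathcal T$ that are missed by a binary tree $\mathcal T'$. There is a family of pairs with disjoint paths in $\mathcal T'$ such that at least $|D|/16$ branches of $D$ each lie on two of the corresponding paths in $\mathcal T$.*

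*Proof.* Let $Q$ be a uniformly random set of leaves of even size. Keep the edges of $\mathcal T'$ that have an odd number of members of $Q$ on each side. Every internal vertex meets zero or two kept edges. Hence the kept edges form disjoint leaf-to-leaf paths.

Fix a branch in $D$ and color the leaves by its two sides. The subtrees of $\mathcal T'$ spanned by the two colors share an edge, since otherwise $\mathcal T'$ would contain the split. On each side of this edge, take a minimal rooted subtree that contains both colors. Its two child subtrees are monochromatic and have different colors.

With probability at least $1/16$, the set $Q$ has odd intersection with all four of these disjoint child subtrees. Two of the kept paths then join leaves of different colors, so both use the branch in $\mathcal T$. Taking expectations completes the proof. ∎

**Theorem 1.** *Let $\mathcal T$ be any species tree, and consider an $\varepsilon$-contaminated sample whose size satisfies (5). With probability at least $1-\delta$, the tree $\mathcal T$ is admissible, and every admissible tree misses at most $C\varepsilon/f^2$ branches of length at least $f$. The same holds simultaneously for the restrictions to all subsets of the leaves.*

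*Proof.* Assume $\mathcal E$, which is inherited by subsets of the leaves. Let $s=\lceil17C_1\varepsilon/f^2\rceil$. For small $\varepsilon_0$ we have $2s\le f^{-2}$.

Suppose that an admissible tree misses $16s$ branches of length at least $f$. By Lemma 4, we can choose $s$ of them and assign to each two pairs whose paths use it in $\mathcal T$. The chosen pairs, at most $2s$ in all, have disjoint paths in the admissible tree.

If $n_{ij}\ge1$ branches are assigned to $\{p_i,p_j\}$, then $\sqrt{n_{ij}}f\le1$ and
$$|E_*R_{ij}|\ge1-e^{-n_{ij}f}-\gamma\ge\sqrt{n_{ij}}\,f/4.$$
Thus $\sum_{i\ne j}(E_*R_{ij})^2\ge sf^2/16>C_1\varepsilon$, contradicting Lemma 3(i). ∎

**Remark 1.** Theorem 1 needs no molecular clock and no assumption on the depth, shape or shortest branch of $\mathcal T$.

### 5.3 Guarantee for the polynomial-time algorithm

The next lemma, also proved in Appendix B, controls the tests of Step 2.

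**Lemma 5.** *Assume $\mathcal E$. For $j\le N\le f^{-2}$, let $t_j=\{a_j,b_j,c_j\}$ be triples not containing $o$. Put $p_j=a_jb_j$, $p'_j=c_jo$ and $\theta_j=\mathbb ER(p_j,p'_j)$. Suppose that one of the following holds in $\mathcal T$:*

*(a) the triples span disjoint subtrees;*

*(b) the paths $p_j$ are disjoint, and $\omega(p_j,p'_k)=|\theta_j|$ for all $j,k$.*

*Then*
$$\sum_j\big(\mu(p_j,p'_j)-\theta_j\big)^2\preceq C_2\varepsilon+\frac1{16}\sum_j\theta_j^2.$$

In Appendix C we deduce that the leaves fall into few classes, such that every test on a pair from one class is answered correctly. Each merge that may introduce an error has a fair chance of eliminating a class. This gives the following theorem.

**Theorem 2.** *Suppose that all branches of $\mathcal T$ have length at least $f$, and consider an $\varepsilon$-contaminated sample whose size satisfies (5). With probability at least $1-\delta$ over the sample, the algorithm of Section 3.2 misses at most $C\varepsilon^6/f^{10}$ branches in expectation over its random choices. Its running time is $(mK)^{O(1)}$.*

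### 5.4 Guarantee for any fraction of reliable genes

An *agreement forest* of two trees is a partition of the leaves such that each part induces the same topology in both trees, and the parts span disjoint subtrees in both. Allen and Steel [22] proved that the smallest number of parts, minus one, equals the tree bisection and reconnection (TBR) distance.

**Theorem 3.** *For every $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following property. Suppose that all branches of $\mathcal T$ have length at least $f\in(0,1]$. From a $(1-\alpha)$-contaminated sample of size $K\ge C_\alpha f^{-2}\log(m/\delta)$ one can compute at most $1/\alpha$ trees such that, with probability at least $1-\delta$, one of them is within TBR distance $C_\alpha/f^4$ of $\mathcal T$.*

The proof is in Appendix D, and its estimator uses exhaustive search. For $\alpha>1/2$ the output is a single tree. In general a list is needed, since the adversary can simulate the MSC on other species trees.

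### 5.5 Lower bounds

**Theorem 4.** *Consider species trees with $m$ leaves, all of whose branches have length at least $f$.*

*(i) For every $K$ and every estimator, there are such a tree and an adversary for which the expected number of missed branches is at least*
$$\frac14\left\lfloor\min\left\{\frac{\varepsilon^2}{50f^2},\ \frac{m-1}3\right\}\right\rfloor.$$

*(ii) There are such a tree and an adversary for which the tree of maximum quartet support, the objective of ASTRAL, misses $\lfloor(m-1)/3\rfloor$ branches with probability tending to one as $K\to\infty$.*

The proof is in Appendix E. For fixed $\varepsilon$, small $f$ and large $m$, Theorems 1 and 4 show that the optimal number of missed branches is $\Theta(f^{-2})$.

## 6 Discussion

Gene weighting changes how the damage from unreliable genes scales. With equal weights it can be proportional to the number of species. With weights chosen from correlations it is bounded, so the normalized Robinson–Foulds error tends to zero as $m$ grows.

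Several questions remain. The bounds of Theorems 1 and 4 differ by a factor of order $1/\varepsilon$, and we expect the lower bound to be the truth. We have not optimized the powers of $1/f$ in (5) and in Theorems 2 and 3. The semidefinite program is far too large for practical use, and we report no simulations. A spectral filter based on Lemma 2 would be a natural way to compute weights for a method such as SDSR. Finally, the reliable gene trees are assumed to be free of error. Estimation error that affects every gene requires a separate analysis.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Sample only the leaves of $q\cup Y$, and let $H$ be the coalescent history below the given vertex. At most one leaf of $Y$ lies below that vertex, so $G|Y$ is independent of $H$.

If $H$ contains a coalescence, it determines $G|q$. Otherwise three lineages from $q\setminus Y$ reach the vertex separately. Permuting them preserves the conditional law of $G$ and fixes $G|Y$. It also acts transitively on the three topologies of $q$, so $G|q$ is uniform given $H$ and $G|Y$. In both cases the conditional law of $G|q$ depends only on $H$, which proves independence. ∎

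For Lemma 2 we allow edge lengths in $[0,\infty]$. Contracting or inserting edges of length zero does not change the law of $G$. In these operations we regard the root as carrying an infinite edge above it. We first prove an auxiliary result.

**Lemma 6.** *Let $p_1,\dots,p_4$ be pairs on eight distinct leaves. If one of the four paths shares only edges of length zero with the other three, then $\mathbb ER_{12}R_{34}=0$.*

*Proof.* Restrict the species tree to the eight leaves and contract these shared edges. At each internal vertex of the given path, separate its two path edges from all other edges by a new edge of length zero. After resolving to a binary tree, the path is vertex-disjoint from the other three.

Remove this path. Either the other three paths lie in one component, or some component contains exactly one of them. In both cases one of the four pairs is a cherry of the unrooted tree. By the symmetry of $R_{12}R_{34}$, we may assume that it is $p_1$.

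If the leaves of $p_1$ form a rooted clade, swapping them preserves the law and negates the product, and we are done. Otherwise the remaining six leaves form a clade. Condition on the history below its top vertex. The lineages at that vertex are exchangeable.

If the two leaves of $p_2$ have already coalesced, then $R_{12}=0$. If they have not, the following permutation of the lineages negates the product.

- If two leaves of $p_3\cup p_4$ have coalesced, then $R_{34}$ is already determined. Swap the lineages of $p_2$.
- Otherwise $p_3\cup p_4$ has four lineages. If $p_3$ has no lineage in common with $p_2$, swap the lineages of $p_3$. The same applies to $p_4$.
- In the remaining case, one lineage of $p_2$ belongs to $p_3=a_3b_3$ and the other to $p_4=a_4b_4$. Reversing a pair only changes the overall sign, so assume that these are the lineages of $a_3$ and $a_4$. The permutation $(a_3\,a_4)(b_3\,b_4)$ negates $R_{12}$ and preserves $R_{34}$. ∎

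*Proof of (2).* If a leaf belongs to several pairs, replace it by a clade of copies whose stem has infinite length. This changes neither the law of the tests nor $\omega$. Thus we may assume that the species tree consists of eight distinct leaves.

The quantity $P=\mathbb ER_{12}R_{34}$ is a polynomial in the variables $x_e=1-e^{-\ell_e}\in[0,1]$. There are finitely many rooted shapes, so the sum of the absolute values of its coefficients is at most an absolute constant. It suffices to bound each monomial of $P$ by $W(\omega)$.

Let $J(e)\subset\{1,2,3,4\}$ index the paths that use $e$. Call $e$ *shared* if $|J(e)|\ge2$. For distinct $i,j\in J(e)$ we have $x_e\le\omega_{ij}$. By Lemma 6, $P$ vanishes when $x_e=0$ on all shared edges of any one path. Hence, in each monomial, the sets $J(e)$ of the shared variables cover $\{1,2,3,4\}$.

We claim that each monomial has degree at least two in the shared variables. Otherwise its only shared factor is $x_e$, where $J(e)=\{1,2,3,4\}$. Set all other shared lengths to zero. Then exactly four lineages enter $e$, one from each pair, and
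$$P=(1-6\ell_e)P_0+\ell_e\sum_{i<j}P_{ij}+O(\ell_e^2).$$
Here $P_0$ is the value at $\ell_e=0$. The term $P_{ij}$ is the value when, in addition, the two leaves of $p_i$ and $p_j$ below $e$ form a cherry with an infinite stem. In each of these trees some path shares only edges of length zero. By Lemma 6, $P_0=P_{ij}=0$. Thus the coefficient of $x_e$ vanishes identically in the unshared variables, which proves the claim.

Now list the sets $J(e)$ of the shared factors of a monomial, with multiplicity. Suppose that two entries cover $\{1,2,3,4\}$. Since each has at least two elements, there is a partition $\{i,j\},\{k,l\}$ with one block in each entry. The monomial is then at most $\omega_{ij}\omega_{kl}$.

Otherwise all entries have size two. They form a graph on four vertices with no isolated vertex and no perfect matching, which is a star. The monomial is then at most $\prod_{j\ne i}\omega_{ij}$, where $i$ is the center. ∎

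*Proof of (3).* If $t$ and $t'$ share a leaf, the bound is trivial. Otherwise restrict to the seven leaves. The covariance of the two tests is a polynomial in the $x_e$. An edge common to the subtrees spanned by $t$ and $t'$ satisfies $x_e\le\omega(p,p')$ for some $p\subset t$ and $p'\subset t'$. By (1), it therefore suffices to show that the covariance vanishes when all common edges have length zero.

Contract these edges. If the two subtrees then share a vertex, separate them by an edge of length zero. Now some edge separates $t$ from $t'$, and by symmetry we may assume that $o$ is on the side of $t'$. Hence $t$ or $t'\cup\{o\}$ is a clade. In either case Lemma 1 shows that the quartets $t\cup\{o\}$ and $t'\cup\{o\}$ have independent topologies. ∎

## B Proofs of Lemmas 3 and 5

The relation $\preceq$ is preserved by sums, and by multiplication by any $F\succeq0$ at the cost of a higher degree. The inequality $2xy\le x^2+y^2$ and the Cauchy–Schwarz inequality hold for $\preceq$, since their differences are sums of squares. Moreover, $\pm x\preceq x'$ and $\pm y\preceq y'$ imply $\pm xy\preceq x'y'$, because
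$$2(x'y'-xy)=(x'-x)(y'+y)+(x'+x)(y'-y).$$
Finally, if $F^2\preceq b^2$ for a number $b>0$, then $F\preceq(F^2+b^2)/(2b)\preceq b$.

We use only these rules, with bounded degree. Thus **all inequalities between polynomials in this appendix hold in the sense of $\preceq$**. For numerical values, as in Lemma 3(i), the same steps give ordinary inequalities.

We start with the basic estimate of robust statistics. Put $d_g=1/n-w_g$ for $g\in I$ and $d_g=w_g$ otherwise. Then $0\le d_g\le w_g+w_g^*$ and $\sum_gd_g=2\sum_{g\notin I}w_g\le3\varepsilon$. By Cauchy–Schwarz with weights $d_g$,
$$(E_wh-E_*h)^2\le3\varepsilon\,(E_wh^2+E_*h^2).\tag{6}$$
Here the values $h(G_g)$ may themselves be polynomials in the variables.

### B.1 Proof of Lemma 3

In part (i) let $(E_0,E_1)=(E_w,E_*)$, and in part (ii) let $(E_0,E_1)=(E_*,E_w)$. In both cases $E_0$ is neutral on the pairs. Also $E_1$ satisfies (A1) and (A2) with $\mu_{ij}=E_1R_{ij}$, where in part (i) we take $u_{ij}=|\mu_{ij}|$. With sums over distinct indices, define
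$$r_i=\sum_ju_{ij}^2,\qquad \tau_i=\sum_{j,k}u_{ij}u_{ik}u_{jk},\qquad S=\sum_ir_i.$$
The rules above give
$$2\tau_i\le r_i^2+S,\qquad 2\sum_i\tau_i\le S+\sum_{j,k}\Big(\sum_iu_{ij}u_{ik}\Big)^2\le S+S^2.\tag{7}$$
Note also that $N^2\gamma\le1$ and $N^2\gamma^2\le\varepsilon$.

**Bound for one row.** Let $h=\sum_{j\ne i}\mu_{ij}R_{ij}$, so that $E_1h=r_i$. Neutrality gives $(E_0h)^2\le\varepsilon r_i$ and $E_0h^2\le2r_i$. By (A2) and (4), $E_1h^2\lesssim r_i+r_i^2+\tau_i$. Hence (6) and (7) give
$$r_i^2\le2(E_1h-E_0h)^2+2(E_0h)^2\lesssim\varepsilon(S+r_i^2).$$
For small $\varepsilon_0$ we obtain $r_i^2\le S$, and then $\tau_i\le S$ by (7).

**Bound for all rows.** Let $h=\sum_{i\ne j}\mu_{ij}R_{ij}$, so that $E_1h=S$. Neutrality gives $(E_0h)^2\le\varepsilon S$ and $E_0h^2\le3S$. Expand $E_1h^2$ as a sum over $(i,j)$ and $(k,l)$, and apply (A2) when $\{i,j\}\ne\{k,l\}$. The contributions are as follows.

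- Terms with $\{i,j\}=\{k,l\}$ give at most $2S$. All the additive terms $\gamma$ give at most $\gamma N^2S\le S$.
- Terms with exactly one common index give $\lesssim\sum_i(r_i^2+\tau_i)\lesssim S+S^2$, by (4) and (7).
- For four distinct indices, the quadratic terms of $W$ give $\lesssim S^2$. For example, $2u_{ij}u_{kl}u_{ik}u_{jl}\le u_{ij}^2u_{kl}^2+u_{ik}^2u_{jl}^2$.
- For four distinct indices, the cubic terms of $W$ give $\lesssim\sum u_{ij}^2u_{ik}u_{il}u_{kl}\le\sum_ir_i\tau_i\le S^2$.

By (6), $S^2\lesssim\varepsilon(S+S^2)$. For small $\varepsilon_0$ this yields $S^2\le C_1\varepsilon S\le(S^2+C_1^2\varepsilon^2)/2$. Hence $S^2\le C_1^2\varepsilon^2$, and so $S\le C_1\varepsilon$. ∎

### B.2 Proof of Lemma 5

Write $R_j=R(p_j,p'_j)$. In this proof, $u_{jj}$ denotes $u(p_j,p'_j)$. For $j\ne k$, define $u_{jk}$ and $v_{jk}$ as follows.

- In case (a), $u_{jk}=0$ and $v_{jk}=\sum_{p\subset t_j,\,p'\subset t_k}u(p,p')$.
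- In case (b), $u_{jk}=u(p_j,p'_k)$ and $v_{jk}=u(p_j,p_k)$.

Lemma 3(ii) gives $\sum_{j\ne k}v_{jk}^2\lesssim\varepsilon$. In case (a), this follows by averaging that lemma over all choices of one pair from each triple. By (A3) in case (a) and (A2) in case (b),
$$\pm E_wR_jR_k\lesssim v_{jk}+\gamma+(u_{jj}+u_{jk})(u_{kk}+u_{kj}),\qquad j\ne k.\tag{8}$$
In the same way, Lemma 2 and $\mathcal E$ give $|E_*R_jR_k|\lesssim|\theta_j\theta_k|+\gamma$.

Put $z_j=E_wR_j-\theta_j$ and $y_j=u_{jj}+|\theta_j|$, so that $\pm z_j\le y_j$. Define
$$Z=\sum_jz_j^2,\qquad Y=\sum_jy_j^2,\qquad M=\sum_j\theta_j^2,\qquad V_k=\sum_{j\ne k}u_{jk}^2.$$
Then $Z\le Y$, $M\le Y$ and $Y\le4Z+6M$.

Let $h=\sum_jz_jR_j$. By Cauchy–Schwarz, $E_*h^2\lesssim Y+YM\le Y+Y^2$. To bound $E_wh^2$, combine (8) with $2y_jy_kv_{jk}\le y_j^2y_k^2+v_{jk}^2$ and
$$2y_jy_k(u_{jj}+u_{jk})(u_{kk}+u_{kj})\le y_k^2(u_{jj}+u_{jk})^2+y_j^2(u_{kk}+u_{kj})^2.$$
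This gives $E_wh^2\lesssim\varepsilon+Y+Y^2+\sum_ky_k^2V_k$. Since $Z=E_wh-E_*h+\sum_jz_j(E_*R_j-\theta_j)$, inequality (6) yields
$$Z^2\lesssim\varepsilon\Big(\varepsilon+Y+Y^2+\sum_ky_k^2V_k\Big).\tag{9}$$

It suffices to show that $V_k\lesssim1+Y$. Indeed, (9) then gives $Z^2\lesssim\varepsilon(\varepsilon+Z+M+Z^2+M^2)$. Absorbing the terms in $Z$ gives $Z^2\lesssim\varepsilon^2+\varepsilon M+\varepsilon M^2$. For large $C_2$ and small $\varepsilon_0$, this implies $Z^2\le(C_2\varepsilon+M/16)^2$, as required.

In case (a), $V_k=0$. In case (b) with all $p'_j$ equal, $V_k\le Y$, so the lemma holds in that special case. For the general case (b), apply the special case with every $p'_j$ replaced by $p'_k$. The absolute values of the means are unchanged, so $V_k\lesssim\varepsilon+M\le1+Y$. Enlarging $C_2$ completes the proof. ∎

## C Proof of Theorem 2

Assume $\mathcal E$. Then the constraints of Step 1 have a solution, so a pseudo-expectation exists. In this appendix we root the unrooted species tree at $o$, so $ab|c$ is true when $\mathcal T$ displays $ab|co$. Call the test $(a,b;c)$ *wrong* if $ab|c$ is true but not accepted, or accepted but not true.

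**Lemma 7.** *There is a set $B$ of $O(\varepsilon^2/f^4)$ vertices of $\mathcal T$ that meets the path $ab$ of every wrong test $(a,b;c)$.*

*Proof.* Consider a wrong test, with $\mu=\mu(ab,co)$ and true mean $\theta$. If $\theta=0$, then $\tilde E(\mu-\theta)^2\ge\varphi^2/4$. Otherwise $|\theta|\ge\varphi$, and $\tilde E(\mu-\theta)^2\ge\theta^2/2-\tilde E\mu^2\ge\theta^2/4$. In both cases
$$\tilde E(\mu-\theta)^2\ge(\varphi^2+\theta^2)/8.$$
Let $s=\lceil33C_2\varepsilon/f^2\rceil$, which is at most $f^{-2}$ for small $\varepsilon_0$. By Lemma 5, no family of $s$ wrong tests satisfies (a) or (b).

We use the following classical fact. If a family of subtrees of a tree has no $s$ disjoint members, then fewer than $s$ vertices meet all its members. To see this, repeatedly take a member whose top vertex is deepest, select that vertex, and discard the members that contain it.

By case (a), some set $B_1$ with $|B_1|<s$ meets the subtree spanned by $\{a,b,c\}$ for every wrong test. Suppose that the path $ab$ avoids $B_1$. Then for some $v\in B_1$, this path lies in a component of $\mathcal T-v$ that does not contain $c$.

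Fix $v$ and the component. For every $c$ outside the component, the path $co$ meets the component in the same set. This set is the part of the path from $v$ to $o$ that lies in the component, and it may be empty. Thus any of these tests with disjoint paths $ab$ satisfy (b), and fewer than $s$ vertices meet all their paths. Adding these vertices to $B_1$, for each $v$ and each of its at most three components, gives $|B|\le4s^2$. ∎

*Proof of Theorem 2.* Divide the leaves into *classes* according to the components of $\mathcal T-B$, with each leaf in $B$ forming its own class. There are $\kappa\le2|B|+1$ classes. No test $(a,b;c)$ with $a$ and $b$ in one class is wrong. Call a member of $X$ *alone* if no other member of $X$ is in its class. Put $L=\lceil8\varepsilon/f\rceil$.

**Certified triples.** The identity $3\cdot\mathbf 1[ab|co]=1+R(ac,bo)+R(ao,bc)$ shows that quartet frequencies in $I$ are within $\gamma$ of their probabilities. The other genes change a frequency by at most $\varepsilon$. Hence every certified triple is true. Also, since $1-e^{-8\varepsilon}\ge7\varepsilon$, every true triple whose central path has at least $L$ branches is certified.

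It follows that every cherry of $\mathcal T|X$ is a near-cherry. Conversely, consider a near-cherry and its most recent common ancestor in $\mathcal T|X$. Fewer than $L$ vertices lie strictly between this ancestor and either leaf.

**Cost of a merge.** Define the *hybrid tree* as $\mathcal T|X$ with each representative replaced by the tree that it carries. Initially it is $\mathcal T$, and finally it is the output. Merging $x$ and $y$ destroys only clades of those vertices that lie strictly between $x$ or $y$ and their most recent common ancestor in $\mathcal T|X$. Thus a merge destroys fewer than $2L$ clades, and none if $\{x,y\}$ is a cherry.

**Rule (a).** If $a$ and $b$ are in one class, their tests are correct. They then form a cherry of $\mathcal T|X$, and the merge costs nothing.

Suppose that they are in different classes. At most one component of $\mathcal T-B$ contains their most recent common ancestor. So one of the two classes, say that of $a$, lies entirely below this ancestor on the side of $a$. If $c\in X$ were another member of that class, then $ac|b$ would be true, and hence accepted. This is impossible, because $ab|c$ is accepted. Thus $a$ is alone, and its class disappears from $X$ with probability $1/2$.

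**Rule (b).** Since rule (a) does not apply, the two leaves of every cherry of $\mathcal T|X$ are in different classes. As above, one of them is alone. Hence $\mathcal T|X$ has at most $\kappa$ cherries.

Let $\{a,b\}$ be a deepest cherry. Let $v$ be the $L$-th ancestor of its parent, or the root of $\mathcal T|X$ if there is no such ancestor. The set $U(a,b)$ lies below $v$. Every internal vertex below $v$ is on a path of at most $L+1$ vertices from $v$ to the parent of a cherry. Therefore
$$|U|\le|U(a,b)|\le\kappa(L+1)+1.$$
Since certified triples are true, $U$ contains the smallest clade of $\mathcal T|X$ that includes its defining pair. So $U$ contains a cherry, one of whose leaves is alone. A class therefore disappears with probability at least $1/(\kappa(L+1)+1)$.

**Total cost.** The number of classes in $X$ never increases. Apart from the free merges within a class, the expected number of merges is thus at most $\kappa(\kappa(L+1)+1)$. Each costs less than $2L$. The expected number of missed branches is $O(\kappa^2L^2)=O(\varepsilon^6/f^{10})$. ∎

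## D Proof of Theorem 3

We use Alon's theorem [21]. It concerns a family of subgraphs of a tree, each with at most $r$ components. If at most $\nu$ members can be pairwise vertex-disjoint, then some set of at most $2r^2\nu$ vertices meets every member.

Put
$$\Lambda=\lfloor1/\alpha\rfloor+1,\qquad\beta=\frac{\alpha\Lambda-1}{\Lambda^2}\in(0,1/4],\qquad\nu=\left\lceil\frac8{\beta\varphi^2}\right\rceil.$$
A *battery* is a list of $\nu$ tests $R(p_i,p'_i)$ on $4\nu$ distinct leaves. Let $F$ be their sum.

- A battery is *null* in a tree if its $2\nu$ paths are disjoint there.
- It is *positive* in a tree if its $\nu$ quartets span disjoint subtrees and each test equals $+1$ on that tree.

A set $A$ of $n$ genes *supports* a tree if the following two conditions hold. For each null battery, at most $\beta n$ genes of $A$ have $F\ge\nu\varphi/2$. For each positive battery, at most $\beta n$ genes of $A$ have $F<\nu\varphi/2$.

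**The reliable genes support $\mathcal T$.** Consider a battery that is null or positive in $\mathcal T$. Its tests are uncorrelated, by (2) in the first case and by Lemma 1 in the second. The mean of $F$ is zero in the first case and at least $\nu\varphi$ in the second. By Chebyshev's inequality, a reliable gene falls on the wrong side of the threshold with probability at most $4/(\nu\varphi^2)\le\beta/2$.

There are at most $m^{4\nu}$ batteries. By Hoeffding's inequality, $I$ supports $\mathcal T$ except with probability $m^{4\nu}e^{-n\beta^2/2}$. This is at most $\delta$ for large $C_\alpha$.

**The list.** Choose a maximal collection of sets $A_i$, each supporting some binary tree $\mathcal T_i$, whose pairwise intersections have size at most $2\beta n$. Output the trees $\mathcal T_i$. Any $\Lambda$ such sets would cover at least $n(\Lambda-\Lambda(\Lambda-1)\beta)>K$ genes. Hence the list has at most $1/\alpha$ members.

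By maximality, $|I\cap A_i|>2\beta n$ for some $i$. Therefore no battery is null in one of $\mathcal T,\mathcal T_i$ and positive in the other.

**An agreement forest.** Join disjoint copies of $\mathcal T$ and $\mathcal T_i$ by an edge. Consider two pairs whose paths are disjoint in $\mathcal T$ and overlap in $\mathcal T_i$. Their four paths form a subgraph with at most three components. There are no $\nu$ disjoint subgraphs of this kind, since a suitable choice of directions would give a battery that is null in $\mathcal T$ and positive in $\mathcal T_i$.

By Alon's theorem, at most $18\nu$ vertices meet all these subgraphs. Repeat the argument with the roles of the trees exchanged, and delete the at most $36\nu$ selected vertices. This divides the leaves of each tree into at most $72\nu+1$ classes, where a deleted leaf forms its own class. Take the common refinement of the two partitions.

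A pair within one part has a path that avoids the deleted vertices in both trees. Thus two such pairs, on four distinct leaves, have overlapping paths in $\mathcal T$ if and only if they do in $\mathcal T_i$. In particular, each part induces the same quartets in both trees. Two different parts span disjoint subtrees in at least one tree, and hence in both. The refinement is therefore an agreement forest with at most $(72\nu+1)^2\le C_\alpha/f^4$ parts. ∎

## E Proof of Theorem 4

For $1\le r\le(m-1)/3$, build a species tree $\mathcal T$ that contains $r$ clades $((a_i,b_i),c_i)$. The edge above each $\{a_i,b_i\}$ has length $f$, and all other internal edges have a large length $\lambda$. Let $\mathcal T'$ be obtained by exchanging $b_i$ and $c_i$ for every $i$.

As $\lambda\to\infty$, the gene tree becomes a function of $r$ independent rooted triples. Each has probabilities $(1-2q,q,q)$ under $\mathcal T$ and $(q,1-2q,q)$ under $\mathcal T'$, where $q=e^{-f}/3$.

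**Part (i).** Let $r$ be the integer part in the statement, and assume $r\ge1$. The Kullback–Leibler divergence for one triple is
$$(1-3q)\log\frac{1-2q}q\le\frac{(1-3q)^2}q\le4f^2.$$
By Pinsker's inequality, the limiting gene tree laws have total variation distance at most $f\sqrt{2r}\le\varepsilon/5$. For large finite $\lambda$, the two laws $P$ and $P'$ therefore have distance $\eta\le\varepsilon/4$.

The law $\bar P=\max(P,P')/(1+\eta)$ is a mixture in which $P$ has weight at least $1-\eta$. The same holds for $P'$. Among $K$ independent draws from either mixture, more than $\varepsilon K$ come from the other component with probability at most $1/4$, by Markov's inequality. Outside this event the adversary can reproduce the draws exactly.

Thus, under either tree, the law of the sample can be brought within distance $1/4$ of $\bar P^{\otimes K}$. The two sample laws then have distance at most $1/2$. No tree contains both of the splits defined by $\{a_i,b_i\}$ and $\{a_i,c_i\}$. So the errors of any output against $\mathcal T$ and against $\mathcal T'$ sum to at least $r$. The two expected errors sum to at least $r/2$, and one of them is at least $r/4$.

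**Part (ii).** Let $r=\lfloor(m-1)/3\rfloor$, and let the adversary add copies of $\mathcal T'$. Consider a quartet on which the two trees differ. As $K$ and $\lambda$ grow, the frequency of its topology in $\mathcal T'$ minus that of its topology in $\mathcal T$ tends to
$$\varepsilon-(1-\varepsilon)(1-e^{-f})>0,$$
and the third topology is rarer than both. For every other quartet, the common topology has frequency tending to one.

Hence, for a large fixed $\lambda$ and with probability tending to one as $K\to\infty$, the tree $\mathcal T'$ displays the unique most frequent topology of every quartet. It is then the unique tree of maximum quartet support, and it misses $r$ branches. ∎
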